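\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\AWNSR}{\textup{AWNS-}\ensuremath{\rho}}
\newcommand{\eps}{\varepsilon}

\title{Adjusted Winner with Selling: from Scaling to Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem \AWNSR{} of Bredereck, Sun, Briman, and Talmon, two agents sell some resources within a cost budget and divide the rest by \emph{Adjusted Winner} (AW), aiming at the smallest welfare ratio. Their main theorem is a fully polynomial-time approximation scheme (FPTAS). Their algorithm optimizes over all plans that cut the AW order at one point. This amounts to giving the resource that AW would split to whichever agent makes the ratio smaller. For this version we give a short, self-contained proof with a better running-time bound: keep one cheapest partial plan for each pattern of leading digits of three totals. The convention matters. If the resource stays with its holder, as the original definition says when read literally, we show that no polynomial-time constant-factor approximation exists unless $\mathrm{P}=\mathrm{NP}$. For that version, our argument still gives an FPTAS if the budget is polynomially bounded or may be exceeded by a factor $1+\eps$.
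\end{abstract}

\section{Introduction}

\emph{Adjusted Winner} (AW), due to Brams and Taylor~\cite{BT}, divides resources between two agents with additive utilities $u_1,u_2$. It has two phases.

\begin{description}
\item[Phase 1:] Agent~1 takes the resources $r$ with $u_1(r)>u_2(r)$, and Agent~2 takes the others.
\item[Phase 2:] The agent who is ahead hands over resources, beginning with those she values least relative to her opponent, until the utilities agree. The last resource may have to be split.
\end{description}

Bredereck, Sun, Briman, and Talmon~\cite{BSBT} avoid the split by first selling some resources and using the revenue as compensation. Their problem \AWNSR{} asks for an affordable sale that minimizes the ratio $\rho$ of the larger welfare to the smaller. Their main result~\cite[Theorem~4]{BSBT} is an FPTAS for it.

\paragraph{From Scaling to Trimming.}
The proof in~\cite{BSBT}, the only one we know of, guesses three extreme resources of an optimal plan and rounds utilities and prices to a common unit. The error is additive and can exceed the poorer agent's entire welfare. This leads to a case analysis on the division of the revenue, a separate treatment of ``heavy'' resources, and a reduction to Knapsack. We need none of these steps. The ratio depends on just three nonnegative totals and can be written without subtraction. Small \emph{relative} errors in the totals are therefore harmless, however different their sizes, and the classical trimming of a dynamic program makes only such errors.

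\paragraph{The Contested Resource.}
The resource that AW would split must go whole to one agent. Under the \emph{best-side convention}, it goes wherever the resulting ratio is smaller. Under the \emph{holder convention}, it stays where it is. The dynamic program of~\cite{BSBT} and its analysis concern the best-side optimum (Section~\ref{sec:problem}), but the wording of~\cite[Definition~3]{BSBT} describes the holder convention. The two problems differ in approximability, so we treat both.

\paragraph{Our contributions.}
Theorem~\ref{thm:main} gives the FPTAS under the best-side convention, for all instances and with the budget respected exactly. Its proof consists of two elementary lemmas and one induction. Under the holder convention we do not prove the unrestricted statement, because it is false unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). Theorem~\ref{thm:holder} recovers it when the budget is polynomially bounded or may be exceeded by a factor $1+\eps$. The proof of Theorem~\ref{thm:main} does not depend on the other two theorems.

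\section{Related Work}

\paragraph{Selling in Fair Division.}
Karp, Kazachkov, and Procaccia~\cite{KKP} and Bil\`o, Markakis, and Vinci~\cite{BMV} sell goods to reach envy-freeness. Feige and Gafni~\cite{FG} study share-based and envy-based guarantees with optional sales. The model used here, with selling costs and a ratio objective, is that of~\cite{BSBT}. Viewing AW as a boundary moving through a sorted list is standard; see Aziz et al.~\cite{ABFF}.

\paragraph{Ratios of Subset Sums.}
Bazgan, Santha, and Tuza~\cite{BST} gave an FPTAS for minimizing the ratio of two disjoint subset sums, and Nanongkai~\cite{Nan} gave a simpler one. Melissinos, Pagourtzis, and Triommatis~\cite{MPT} treat a variant with two valuations. Like~\cite{BSBT}, they guess an extreme element, scale the input, and handle a dominant element separately.

\paragraph{Trimming.}
Our technique is not new. Trimming the states of a dynamic program goes back to Ibarra and Kim~\cite{IK}, and Woeginger~\cite{Woe} developed it into a general method. Our induction follows that pattern. Geometric grids also underlie approximate Pareto sets~\cite{PY}, including those that keep one coordinate exact~\cite{HBRTV}, as we do with the cost. What we add is the observation that Lemma~\ref{lem:ratio} makes the technique apply directly. No result of these papers is used as a black box.

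\section{Preliminaries}

\subsection{Framework (DSIRS)}

\begin{definition}[DSIRS~\cite{BSBT}]
An instance of \emph{Dispute Settlement with Indivisible Resources and Sale} has a set $R$ of $m\ge1$ resources, a budget $B\in\mathbb{N}_0$, and functions $u_1,u_2,p,c\colon R\to\mathbb{N}_0$, extended additively to sets. They are the two utilities, the price, and the selling cost. It is assumed that $u_1(R)=u_2(R)$ and that $p(r)\le\max\{u_1(r),u_2(r)\}$ for all $r$.
\end{definition}

Our algorithms use neither of the last two assumptions. Numbers are encoded in binary, and $L$ is the least positive integer with $u_1(R),u_2(R),p(R),c(R)<2^L$.

A \emph{plan} is a partition $\langle S_0,S_1,S_2\rangle$ of $R$ in which $S_0$ is sold and Agent~$j$ receives $S_j$. Its \emph{totals} are
\[
x=u_1(S_1),\qquad y=u_2(S_2),\qquad z=p(S_0).
\]
The \emph{welfares} are $W_1=x+qz$ and $W_2=y+(1-q)z$, where $q\in[0,1]$ minimizes $|W_1-W_2|$. The \emph{ratio} is $\rho=\max\{W_1/W_2,\,W_2/W_1\}$. Throughout, a fraction with denominator zero, including $0/0$, equals $\infty$. A plan is \emph{feasible} if $c(S_0)\le B$ and both welfares are positive. The latter condition is the same as $\rho<\infty$.

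\subsection{Fairness Analysis}

For $\lambda\ge1$, call two numbers $a,a'\ge0$ \emph{$\lambda$-close} if $a\le\lambda a'$ and $a'\le\lambda a$. Vectors are $\lambda$-close if this holds in every coordinate. Adding the same nonnegative vector to both preserves closeness.

\begin{lemma}\label{lem:ratio}
A plan with totals $(x,y,z)$ has ratio
\begin{equation}\label{eq:rho}
\rho=\max\Bigl\{1,\ \frac{x}{y+z},\ \frac{y}{x+z}\Bigr\}.
\end{equation}
Hence any plan whose totals are $\lambda$-close to $(x,y,z)$ has ratio at most $\lambda^2\rho$.
\end{lemma}

\begin{proof}
The welfares are $(x,\,y+z)$ if $x\ge y+z$, they are $(x+z,\,y)$ if $y\ge x+z$, and otherwise they are equal and positive. This gives~\eqref{eq:rho}. Passing to $\lambda$-close totals increases each numerator, and decreases each denominator, by a factor of at most $\lambda$.
\end{proof}

\subsection{Adjusted Winner without Splitting (AWNS)}

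As in~\cite{BSBT}, ties in the transfer order are broken by a rule fixed in advance. Number the resources so that Phase~1 gives $r_1,\dots,r_h$ to Agent~1, who would hand them over in the order $r_h,\dots,r_1$, while Agent~2 would hand over hers in the order $r_{h+1},\dots,r_m$. Write $R_i=\{r_1,\dots,r_i\}$.

\begin{definition}[Cut plan]
For $S\subseteq R$ and $0\le k\le m$, the \emph{cut plan} $(S,k)$ sells $S$, gives $R_k\setminus S$ to Agent~1, and gives everything else to Agent~2. Its ratio is denoted $\rho(S,k)$.
\end{definition}

\begin{definition}[AW-derived plan]
Given $S$, AW starts at the cut plan $(S,h)$ and moves the cut one position at a time, at the expense of the agent who is ahead. Passing a sold resource changes nothing. The run halts as soon as $|x-y|\le z$. Failing that, it halts when the next move would strictly reverse the sign of $x-y$, and the resource involved in that move is called \emph{contested}. Under the \emph{holder convention}, this move is not made. Under the \emph{best-side convention}, it is made if it lowers the ratio. The result is the \emph{AW-derived plan} of $S$.
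\end{definition}

The run always halts, since $x=0$ at cut $0$ and $y=0$ at cut $m$.

\begin{lemma}\label{lem:cut}
Under the best-side convention, the AW-derived plan of $S$ has ratio $\min_k\rho(S,k)$.
\end{lemma}

\begin{proof}
Let $(x_k,y_k,z)$ be the totals of $(S,k)$. Then $x_k$ is nondecreasing and $y_k$ is nonincreasing in $k$. By~\eqref{eq:rho}, giving more to an agent who is weakly ahead cannot help:
\begin{equation}\label{eq:mono}
\rho(S,k)\ge\rho(S,j)\quad\text{if $x_j\ge y_j$ and $k\ge j$, or if $x_j\le y_j$ and $k\le j$.}
\end{equation}
If AW halts at a cut $j$ with $|x_j-y_j|\le z$, then either $z>0$ and $\rho(S,j)=1$, or $x_j=y_j$ and~\eqref{eq:mono} covers every $k$. If some $r_j$ is contested, then $x_{j-1}<y_{j-1}$ and $x_j>y_j$. By~\eqref{eq:mono}, the better of the cuts $j-1$ and $j$ is then optimal.
\end{proof}

\subsection{Problem Formulation}\label{sec:problem}

\begin{definition}[\AWNSR~\cite{BSBT}]
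Given a DSIRS instance, find a set $S\subseteq R$ whose AW-derived plan is feasible and has the least possible ratio.
\end{definition}

An \emph{FPTAS} takes an instance and a rational $\eps\in(0,1]$, and runs in time polynomial in the input length and $1/\eps$. If a feasible solution exists, it returns one whose ratio is at most $1+\eps$ times the optimum.

\begin{remark}
The two recurrences in the proof of~\cite[Theorem~4]{BSBT} try every boundary position and both directions of transfer. They give the unsold resources on one side to Agent~1 and those on the other side to Agent~2, and they never test where AW would halt. Thus they optimize over all cut plans. By Lemma~\ref{lem:cut}, this is \AWNSR{} under the best-side convention.
\end{remark}

\section{Computational Complexity and Inapproximability}

We first show that the FPTAS cannot extend to the holder convention in general. We reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}: given positive integers $a_1,\dots,a_n$ with sum $2t$, where $t\ge2$ is an integer, decide whether some of them sum to $t$.

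\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates \AWNSR{} under the holder convention within a constant factor, even if all prices are zero.
\end{theorem}

\begin{proof}
Fix an integer $\beta\ge1$ and put $N=\beta t$. Take $B=t$, zero prices, and the following resources:
\[
\begin{array}{c|ccc}
 & f & g & e_i\ (1\le i\le n)\\ \hline
u_1 & N+t & N+1 & 0\\
u_2 & N-t+1 & N & a_i\\
c & t+1 & t+1 & a_i
\end{array}
\]
Both utility rows sum to $2N+t+1$, so this is a DSIRS instance. An affordable set $S$ contains neither $f$ nor $g$, and $s:=u_2(S)=c(S)\le t$. Phase~1 gives $f$ and $g$ to Agent~1, who leads by $2N+t+1$ to $2t-s>0$. The first resource she would hand over is $g$, and doing so would give the utilities
\[
N+t\qquad\text{and}\qquad N+2t-s.
\]
If $s=t$, these are equal, so $g$ is transferred whole and $\rho=1$. If $s<t$, then $g$ is contested and stays with Agent~1, so
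\[
\rho=\frac{2N+t+1}{2t-s}>\frac Nt=\beta.
\]
In both cases the plan is feasible. A $\beta$-approximation therefore returns a set with $s=t$ whenever one exists, and this decides \textsc{Partition}.
\end{proof}

\section{An FPTAS for \texorpdfstring{\AWNSR}{AWNS-rho}}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Given a DSIRS instance that has a feasible cut plan, and $\eps\in(0,1]$, one can find a feasible cut plan whose ratio is at most $1+\eps$ times that of every feasible cut plan, using $O(m^5L^3/\eps^3)$ arithmetic and dictionary operations. In particular, \AWNSR{} under the best-side convention has an FPTAS.
\end{theorem}

\begin{proof}
Put $\lambda=1+\eps/(4m)$, so that $\lambda^{2m}\le e^{\eps/2}\le1+\eps$. Let $b$ be the least integer with $2^b\ge8m/\eps$. The \emph{truncation} $\bar a$ of an integer $a\ge0$ keeps its $b$ leading binary digits and replaces any others by zeros. Since $\bar a\le a\le(1+2^{1-b})\bar a\le\lambda\bar a$, integers with the same truncation are $\lambda$-close.

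\medskip
(A) \emph{Algorithm.} Do the following for each cut $k\in\{0,\dots,m\}$. For $T\subseteq R_i$, let $v_i(T)$ be the vector of the three totals of the cut plan $(T,k)$, counting only the resources in $R_i$. Start with $\mathcal{L}_0=\{\emptyset\}$. For $i=1,\dots,m$:
\begin{enumerate}
\item form the candidates $T$ and $T\cup\{r_i\}$ for all $T\in\mathcal{L}_{i-1}$;
\item group the candidates by the coordinatewise truncation of $v_i$, and let $\mathcal{L}_i$ consist of one cheapest candidate from each group.
\end{enumerate}
Among all pairs $(T,k)$ with $T$ in the final list for $k$ and $c(T)\le B$, return one of least ratio.

\medskip
(B) \emph{Correctness.} Fix $k$. We show by induction on $i$:
\begin{equation}\label{eq:inv}
\text{for each $S\subseteq R_i$, some $T\in\mathcal{L}_i$ has $c(T)\le c(S)$ and $v_i(T)$ $\lambda^i$-close to $v_i(S)$.}
\end{equation}
This is trivial for $i=0$. For $i\ge1$, take the member of $\mathcal{L}_{i-1}$ provided for $S\setminus\{r_i\}$, and add $r_i$ to it if $r_i\in S$. The resulting candidate $T'$ treats $r_i$ as $S$ does, so $r_i$ contributes the same cost and the same nonnegative vector to both. Hence $c(T')\le c(S)$, and $v_i(T')$ is $\lambda^{i-1}$-close to $v_i(S)$. The set $T$ kept from the group of $T'$ has $c(T)\le c(T')$, and $v_i(T)$ is $\lambda$-close to $v_i(T')$. This proves~\eqref{eq:inv}.

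Now let $(S,k)$ be any feasible cut plan. By~\eqref{eq:inv} and Lemma~\ref{lem:ratio}, the final list for $k$ contains a set $T$ with
\[
c(T)\le B\qquad\text{and}\qquad\rho(T,k)\le\lambda^{2m}\rho(S,k)\le(1+\eps)\rho(S,k)<\infty.
\]
So the returned plan is feasible and has the claimed ratio. Every AW-derived plan is a cut plan, so by Lemma~\ref{lem:cut} the set it sells is a $(1+\eps)$-approximate solution under the best-side convention.

\medskip
(C) \emph{Running time.} A truncated total has the form $\mu2^\nu$ with integers $0\le\mu<2^b<16m/\eps$ and $0\le\nu<L$. Each of the $O(m^2)$ lists thus has at most $(16mL/\eps)^3$ members. We store a set as its exact totals, its cost, and a pointer to its predecessor. Each candidate then takes $O(1)$ arithmetic and dictionary operations on numbers of polynomial length.
\end{proof}

\begin{remark}
The time bound in~\cite{BSBT} is $O(m^8\ell^4\log\ell/\eps^3)$, where $\ell$ is the input length; note that $L=O(\ell)$. The plan we return also has ratio at most $1+\eps$ times the holder optimum, since that optimum is a cut plan. This is consistent with Theorem~\ref{thm:hard}, because under the holder convention AW need not end at the returned cut.
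\end{remark}

\subsection{The Holder Convention}

Trimming controls one quantity without error. The holder convention needs two, namely the cost and the difference $x-y$. We can choose to protect the second instead of the first.

\begin{theorem}\label{thm:holder}
Consider an instance of \AWNSR{} under the holder convention with a feasible solution and optimum $\rho^*$, and let $\eps\in(0,1]$. In time polynomial in the input length and $1/\eps$, one can find a set $T$ with $c(T)\le(1+\eps)B$ whose AW-derived plan has ratio at most $(1+\eps)\rho^*$. If $B$ is bounded by a fixed polynomial in the input length, there is an FPTAS that respects the budget exactly.
\end{theorem}

\begin{proof}
Call a cut plan $(S,k)$ \emph{admissible} if $k\le h$ and $x\ge y$, or if $k\ge h$ and $x\le y$. Under the holder convention AW never reverses the sign of $x-y$, so it ends at an admissible plan. We claim that this plan has least ratio among the admissible plans selling $S$. If no resource is contested, the conventions agree and Lemma~\ref{lem:cut} applies. Otherwise, by symmetry, assume that Agent~1 is ahead and AW ends at a cut $j\le h$. The cuts below $j$ have $x<y$ and are not admissible, and those above $j$ are no better by~\eqref{eq:mono}. This proves the claim.

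For each cut $k$ and each sign $\sigma\in\{1,-1\}$, build the lists of Theorem~\ref{thm:main} with two changes: append $c(T)$ to $v_i(T)$ as a fourth coordinate, and keep from each group a candidate minimizing $\sigma(y-x)$, where $x,y$ are the first two coordinates of $v_i$. The lists have size at most $(16mL/\eps)^4$. Like the cost, $\sigma(y-x)$ is a sum of contributions of single resources, so the same induction proves~\eqref{eq:inv} with $\sigma(y-x)$ in place of $c$. Run AW on every set of cost at most $(1+\eps)B$ in a final list, and return a best one.

Let $(S,k)$ be an optimal AW-derived plan. It is admissible. Take $\sigma=1$ if it has $k\le h$ and $x\ge y$, and $\sigma=-1$ otherwise, so that $\sigma(y-x)\le0$. The set $T$ provided for $S$ in the final list for $(k,\sigma)$ also has $\sigma(y-x)\le0$, so $(T,k)$ is admissible. Moreover, $c(T)\le\lambda^mc(S)\le(1+\eps)B$. By the claim and Lemma~\ref{lem:ratio}, the AW-derived plan of $T$ has ratio at most $\rho(T,k)\le(1+\eps)\rho^*$.

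For the last assertion, replace $\eps$ by $\min\{\eps,1/(B+1)\}$. The returned cost is then an integer smaller than $B+1$.
\end{proof}

\begin{remark}
The last assertion covers both special cases highlighted in~\cite{BSBT}. For unary costs we may assume $B\le c(R)$, and costs in $\{0,\infty\}$ can be encoded as costs in $\{0,1\}$ with $B=0$.
\end{remark}

\section{Outlook}

Once the welfare ratio is written in the form~\eqref{eq:rho}, approximating it over cut plans takes a single trimming argument. The obstacle under the holder convention is that a change of one unit can decide who receives a large resource. Two questions remain.
\begin{enumerate}
\item Can the dependence on $1/\eps$ in Theorem~\ref{thm:main} be made linear, as it is for the ratio problems of~\cite{MPT}?
\item Does the Nash product variant proposed in~\cite{BSBT} have an FPTAS under the best-side convention? Lemma~\ref{lem:cut} does not settle this, since AW selects the cut by the ratio and not by the product.
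\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BT}
S.~J. Brams and A.~D. Taylor.
\emph{Fair Division: From Cake-Cutting to Dispute Resolution}.
Cambridge University Press, 1996.

\bibitem{BSBT}
R.~Bredereck, B.~Sun, E.~Briman, and N.~Talmon.
Adjusted Winner: from splitting to selling.
arXiv:2602.12231, February 2026.

\bibitem{KKP}
J.~Karp, A.~M. Kazachkov, and A.~D. Procaccia.
Envy-free division of sellable goods.
In \emph{Proceedings of AAAI}, 2014.

\bibitem{BMV}
V.~Bil\`o, E.~Markakis, and C.~Vinci.
Achieving envy-freeness through items sale.
In \emph{Proceedings of ESA}, LIPIcs 308, pages 26:1--26:16, 2024.

\bibitem{FG}
U.~Feige and Y.~Gafni.
Fair allocation with optional selling.
arXiv:2608.24600, 2026.

\bibitem{ABFF}
H.~Aziz, S.~Br\^anzei, A.~Filos-Ratsikas, and S.~K.~S. Frederiksen.
The Adjusted Winner procedure: Characterizations and equilibria.
In \emph{Proceedings of IJCAI}, pages 454--460, 2015.

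\bibitem{BST}
C.~Bazgan, M.~Santha, and Z.~Tuza.
Efficient approximation algorithms for the Subset-Sums Equality problem.
\emph{Journal of Computer and System Sciences}, 64(2):160--170, 2002.

\bibitem{Nan}
D.~Nanongkai.
Simple FPTAS for the subset-sums ratio problem.
\emph{Information Processing Letters}, 113(19--21):750--753, 2013.

\bibitem{MPT}
N.~Melissinos, A.~Pagourtzis, and T.~Triommatis.
Approximation schemes for subset sum ratio problems.
arXiv:2003.06622, 2020.

\bibitem{IK}
O.~H. Ibarra and C.~E. Kim.
Fast approximation algorithms for the knapsack and sum of subset problems.
\emph{Journal of the ACM}, 22(4):463--468, 1975.

\bibitem{Woe}
G.~J. Woeginger.
When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?
\emph{INFORMS Journal on Computing}, 12(1):57--74, 2000.

\bibitem{PY}
C.~H. Papadimitriou and M.~Yannakakis.
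On the approximability of trade-offs and optimal access of web sources.
In \emph{Proceedings of FOCS}, pages 86--92, 2000.

\bibitem{HBRTV}
A.~Herzel, C.~Bazgan, S.~Ruzika, C.~Thielen, and D.~Vanderpooten.
One-exact approximate Pareto sets.
arXiv:1908.10561, 2019.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\end{thebibliography}

\end{document}
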